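# A Cube-Root Law for Nonparametric Time Series Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the latent source model of Chen, Nikolov, and Shah, every time series is a shifted, noisy copy of one of $m$ labeled prototypes. Their analysis suggests training nearest-neighbor classification and weighted majority voting on a small subsample of the available data. We ask whether discarding data is ever necessary, and how much should be kept. We determine, up to constant factors, the separation between prototypes that each classifier needs under worst-case sub-Gaussian noise, for every training set size $n$ and every bandwidth. With $T$ time steps observed, more data helps the nearest-neighbor classifier until $\log n$ reaches order $T^{1/3}(\log m)^{2/3}$, and then hurts. No choice of $n$ and bandwidth brings the required squared separation below order $\sigma^2T^{1/3}(\log m)^{2/3}$. On one fixed problem, the nearest-neighbor classifier is almost always right, then almost always wrong, then almost always right again as $n$ grows. A classifier based on minimum-cost matching avoids this barrier: given enough data, squared separation of order $\sigma^2\log m$ suffices.

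## 1 Introduction

Labeled time series are often cheap to collect. A service that forecasts whether a news topic will trend acquires new examples every day, and it can classify a topic by comparing the topic's activity so far with its archive. It is natural to expect a larger archive to give better forecasts.

Chen, Nikolov, and Shah [1] introduced the *latent source model* to explain why such comparisons work; see also [2, Section 5.1]. Their error bounds increase with the number $n$ of training series, so they propose subsampling the archive to size $\Theta(m\log\frac m\delta)$, where $\delta$ is the error tolerance. This looks like an artifact of a union bound. After all, the limiting error of the nearest-neighbor classifier is at most twice the Bayes error [3]. We show that extra data really can do harm, and we find the best amount to keep.

Nearest-neighbor error is known not to be monotone in $n$ for general distributions [4]. Here, however, the classes are well-separated translates of a single product distribution. For such mixtures, the standard guarantee comes from concentration of all pairwise distances [5, 6], and needs squared separation of order $\sigma^2(\log n+\sqrt{T\log n})$. It is also known that nearest neighbors in high dimension are atypical points. They tend to be hubs near the center of the data [7, 10], and the best match in an exponentially large sample follows a tilted law [8]. Biroli and Mézard [9] describe the related transition at which a kernel density estimate becomes dominated by a few terms. To our knowledge, the separation that these effects demand of a classifier has not been determined.

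**Our contributions.** We show that one number governs both classifiers. For a vote with scaling parameter $\gamma$, where $\gamma=\infty$ is the nearest-neighbor classifier, this number is essentially
$$g=\min\Big\{\sigma^2\gamma,\ \sqrt{(\log n)/T},\ 1\Big\}.$$
The squared separation that is necessary and sufficient has order
$$\sigma^2\Big(g^2T+\frac{\log m}{g}\Big).$$
The upper bound replaces $\sqrt{T\log n}$ by a term that *decreases* with $n$, so nearest neighbors can work far below the $\sqrt T$ scale at which pairwise distances fluctuate. The lower bound shows that they cannot get below $T^{1/3}$.

The harm can be nearly total. For vertically interlaced sources, the motivating example in [1, Figure 1], adding data drives the error from near $0$ to at least about $1-1/m$. Finally, we show that the term $g^2T$ disappears when each series may serve as a neighbor only once. Along the way, we point out that the error bounds of [1] do not hold as stated. Theorem 1 replaces them.

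**Outline.** Section 2 recalls the model and the classifiers. Section 3 gives the matching upper and lower bounds. Section 4 treats interlaced sources and the matching classifier. All proofs are in the appendices.

## 2 The Latent Source Model and Its Classifiers

There are $m\ge2$ unknown latent sources $v:\mathbb Z\to\mathbb R$, each labeled $+1$ or $-1$. Write $(v*a)(t)=v(t+a)$ and $\|v\|_T^2=\sum_{t=1}^Tv(t)^2$. A labeled time series is generated as follows.

1. Choose a source $V$ uniformly at random, and take its label.
2. Choose a shift $a$ uniformly from $\{0,\dots,\Delta_{\max}\}$.
3. Output $V*a+E$, where the $E(t)$ are i.i.d. and satisfy $\mathbb Ee^{\lambda E(t)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$.

An *instance* is a choice of sources, labels, and noise law. We independently draw training series $R_1,\dots,R_n$ with labels $Y_1,\dots,Y_n$, and a test series $S$ with label $Y$.

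**Weighted majority voting.** Let
$$d_i=\min_{|\Delta|\le\Delta_{\max}}\|R_i*\Delta-S\|_T^2,\qquad w_i=\frac{e^{-\gamma d_i}}{\sum_je^{-\gamma d_j}}.$$
For $\gamma\in(0,\infty)$, the classifier outputs $+1$ if $\sum_iw_iY_i\ge0$, and $-1$ otherwise.

**Nearest-neighbor classifier.** For $\gamma=\infty$, the weights are uniform on the minimizers of $d_i$. The classifier outputs the label of a uniformly random minimizer.

**The source gap.** We measure separation by
$$G=\min\|v*a-v'*a'\|_T^2,$$
where $v,v'$ have opposite labels and $a,a'\in\{-\Delta_{\max},\dots,2\Delta_{\max}\}$. Sources with the same label may coincide at all observed times.

Theorems 1 and 2 of [1] instead use the gap between the *training series* of the two classes. That quantity cannot control the error in the way stated there. Take two identical sources with opposite labels, Gaussian noise, no shifts, and a large fixed $n$. As $T\to\infty$, the training gap is $(2+o(1))\sigma^2T$, so those bounds become small, while the error is $1/2$. The proofs write $S=R*\Delta+E$ and treat $E$ as independent of the training series $R$, although $E$ contains the noise of $R$. We use no result from [1].

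## 3 The Critical Gap and Theoretical Guarantees

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. Put
$$D=2\Delta_{\max}+1,\qquad L=\log\frac{mD}{\delta},\qquad N=\log\frac{nD}{\delta}.$$

**Theorem 1.** *(Performance guarantee) Let $\delta\in(0,\frac12]$, $n\ge Cm\log\frac1\delta$, and $\gamma\in(0,\infty]$. Set $g=\min\{\sigma^2\gamma,\sqrt{N/T},1\}$. On every instance with*
$$G\ge C\sigma^2\Big(g^2T+\frac Lg\Big),$$
*the misclassification probability is at most $\delta$.*

**Theorem 2.** *(Matching lower bound) Let $m\ge C$, $n\ge m$, $T\ge\log m$, $\Delta_{\max}\ge0$, and $\gamma\in(0,\infty]$. Set $g=\min\{\sigma^2\gamma,\sqrt{(\log n)/T},1\}$. There is an instance with*
$$G\ge c\sigma^2\Big(g^2T+\frac{\log m}g\Big)$$
*on which the misclassification probability exceeds $1/50$.*

Informally, with $\sigma=1$, the training series that carry the vote have noise $E$ tilted by $e^{-g(E-e)^2}$ toward the test noise $e$. A source at squared distance $G$ is then discounted by about $e^{-gG}$, which must overcome $m$ competitors. This gives the second term. But the tilt also moves the average of the noise, by about $-g\,\mathbb E[E^3]$. A wrong source offset in the opposite direction cancels this displacement and looks closer than the true source. Its squared distance from the true source has order $g^2T$, which gives the first term.

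Define the *critical gap* $G^*(n,\gamma)$ as the supremum of $G$ over instances whose misclassification probability exceeds $\delta$.

**Corollary 3.** *(Cube-root law) Let $m\ge C$, $T\ge\log m$, $\Delta_{\max}\le m$, and $1/m\le\delta\le1/50$. For all $n\ge Cm\log\frac1\delta$ and $\gamma\in(0,\infty]$, with $g$ as in Theorem 2,*
$$G^*(n,\gamma)\asymp\sigma^2\Big(g^2T+\frac{\log m}g\Big),\qquad\text{and hence}\qquad\inf_{n,\gamma}G^*(n,\gamma)\asymp\sigma^2T^{1/3}(\log m)^{2/3}.$$

Indeed, here $L\asymp\log m$ and $N\asymp\log n$, and the two terms balance at $g=((\log m)/T)^{1/3}$. For the nearest-neighbor classifier, the corollary reads as follows.

| Training set size | Order of $G^*/\sigma^2$ |
|---|---|
| $\log n\asymp\log m$ | $\sqrt{T\log m}$ |
| $\log n\le T^{1/3}(\log m)^{2/3}$ | $\log m\cdot\sqrt{T/\log n}$ |
| $T^{1/3}(\log m)^{2/3}\le\log n\le T$ | $\log n$ |
| $\log n\ge T$ | $T$ |

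The same table holds for voting with the choice $\gamma=1/(8\sigma^2)$ of [1]. Thus, when $T\gg\log m$, the subsample proposed there is too small, and an unlimited archive is worse still. Voting has an advantage once it is tuned: with $\sigma^2\gamma=((\log m)/T)^{1/3}$, it keeps the optimal order however much data is added.

The last row is consistent with [3]. That result fixes the distribution before letting $n$ grow, whereas the worst noise law depends on $n$.

**Comparison with learning the latent sources.** For $g<1$, our lower bound of order $\sigma^2(\log m)/g$ uses Gaussian noise, with *all* pairs of sources separated. Without shifts, such mixtures can be learned from polynomially many samples at squared separation $C\sigma^2\log m$ [11]. At that separation, the two classifiers studied here need $e^{\Omega(T)}$ training series. Using the training data in place of the sources can therefore be exponentially costly.

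## 4 Interlaced Sources and a Matching Classifier

**Interlaced sources.** The instances in Theorem 2 depend on $n$. The next result uses a single instance. Let the noise entries be $b-\frac14$ with $b\sim\mathrm{Bernoulli}(\frac14)$, so that we may take $\sigma=\frac12$, and let $\Delta_{\max}=0$.

**Theorem 4.** *(Right, then wrong, then right) There are absolute constants $\mu>0$ and $0<\alpha_1<\alpha_2<\alpha_3$ with the following property. Fix $m\ge2$ and any series $v_0$. For $j=1,\dots,m$, let source $j$ be $v_0+j\mu$, with label $(-1)^j$. Consider the nearest-neighbor classifier and voting with $\gamma=1/(8\sigma^2)$, as $T\to\infty$.*

1. *If $n\to\infty$ and $n\le e^{\alpha_1T}$, both have error $o(1)$.*
2. *If $n=\lceil e^{\alpha_2T}\rceil$, both have error at least $1-\frac1m-o(1)$. For voting, this holds for all $n\ge e^{\alpha_2T}$.*
3. *If $n\ge e^{\alpha_3T}$, the nearest-neighbor classifier has error $o(1)$.*

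In the middle regime, every source except the top one is mistaken for the source just above it. The statement is asymptotic, and we make no claim that the effect is large at practical sample sizes.

**Classification by matching.** The failure arises because a few atypical training series attract nearly all test series. Matchings and doubly stochastic weights prevent this, and have been used in place of nearest neighbors before [12, 13, 14]. We show that a matching removes the barrier for every sub-Gaussian noise law.

Let $\Delta_{\max}=0$. Draw $\log\nu$ uniformly from $[\frac12\log n,\frac34\log n]$, and then draw $K\sim\mathrm{Poisson}(\nu)$. Let $x_0=S$, and let $x_1,x_2,\dots$ be the first $\min\{K,n\}$ training series. Among permutations $\tau$ without fixed points, choose a uniformly random minimizer of $\sum_i\|x_i-x_{\tau(i)}\|_T^2$. Output the label of $x_{\tau(0)}$, or guess if $K=0$. This requires solving one assignment problem, and no knowledge of $m$ or the noise.

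**Theorem 5.** *(Performance guarantee for matching) If $n\ge m^4$, the matching classifier has misclassification probability at most*
$$\frac{C\sigma^2\log m}{G}\Big(1+\sqrt{\frac T{\log n}}\Big)+Ce^{-cn^{1/4}}.$$

At a fixed error tolerance, only the second term of the critical gap remains. Once $\log n\ge T$, a gap of order $\sigma^2\log m$ suffices, whereas the nearest-neighbor classifier needs order $\sigma^2T$. We have not extended this result to time shifts, or obtained exponential decay in $G$.

## A Proof of Theorem 1

Except in Appendix C, we rescale so that $\sigma=1$. We identify a series with its values at times $1,\dots,T$, and write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector.

Call a training series *wrong* if its label differs from $Y$, and a *sibling* if it has the same source as $S$. Let $\omega$ be the sum of the weights $w_i$ of the wrong series. For every $\gamma\in(0,\infty]$, the conditional error probability lies between $\frac12\mathbb 1\{\omega>\frac12\}$ and $2\omega$.

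Let $P$ be the law of $T$ noise entries. For $E\sim P$, we have the standard bound $\mathbb P(|E|^2>C(T+y))\le e^{-y}$. Also, for fixed $x$ and $X=|E-x|^2$,
$$\log\mathbb Ee^{-\lambda(X-\mathbb EX)}\le C\lambda^2(T+|x|^2)\qquad(\lambda\ge0).\tag{1}$$
To see this, separate $\langle x,E\rangle$ from $|E|^2$ by Cauchy–Schwarz, and use
$$\mathbb Ee^{-\theta(Z-\mathbb EZ)}\le e^{\theta^2\mathbb EZ^2/2}\qquad(Z\ge0,\ \theta\ge0).\tag{2}$$
Together with Jensen's inequality, (1) gives
$$\mathbb Ee^{-2\gamma X}\le(\mathbb Ee^{-\gamma X})^2\,e^{C\gamma^2(T+|x|^2)}.\tag{3}$$

### A.1 Two lemmas

The first lemma says that quantiles deep in the lower tail are closely spaced. Its proof combines tilting with the Berry–Esseen theorem, as in [15]. It needs no density and no lower bound on the variance.

**Lemma 6.** *Let $X$ be a sum of independent variables, each supported in an interval of length $B$. Suppose $\psi(\lambda):=\log\mathbb Ee^{-\lambda(X-\mathbb EX)}\le\lambda^2\Gamma$ for all $\lambda\ge0$, and let $F$ be the distribution function of $X$. There is an absolute constant $y_0$ such that, for $y\ge y_0$ and $z\ge1$,*
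$$F(r)<e^{-y}\ \Longrightarrow\ F(r-h)\le e^{-y-z},\qquad\text{where }h=C\Big(B+z\sqrt{\frac\Gamma{y+z}}\Big).$$

*Proof.* Assume $\mathbb EX=0$, and note that $\operatorname{Var}X\le2\Gamma$. Chebyshev's inequality gives $r\le2\sqrt\Gamma$. Chernoff's bound gives $F(-2\sqrt{\Gamma(y+z)})\le e^{-y-z}$. This settles the case $z\ge y$.

Now let $z<y$. Put $\lambda_0=\frac18\sqrt{y/\Gamma}$ and $\rho=40B+1/\lambda_0$. Let $\mathbb P_\lambda$ be the law tilted by $e^{-\lambda X}$. Under it the summands remain independent, and $X$ has mean $x_\lambda=-\psi'(\lambda)$ and variance $s_\lambda^2=\psi''(\lambda)$. With $I_\lambda=\lambda\psi'(\lambda)-\psi(\lambda)$, we have
$$d\mathbb P=e^{-I_\lambda+\lambda(X-x_\lambda)}\,d\mathbb P_\lambda.$$

Let $p_\lambda=\min\{1,\rho/s_\lambda\}$. The Berry–Esseen error under $\mathbb P_\lambda$ is at most $B/s_\lambda$, so every interval of length $\rho$ has $\mathbb P_\lambda$-mass at most $p_\lambda$. Moreover,
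$$\mathbb P_\lambda\big(|X-x_\lambda|\le\min\{\rho,2s_\lambda\}\big)\ge cp_\lambda,$$
by Chebyshev if $\rho\ge2s_\lambda$ and by Berry–Esseen otherwise. Hence, for $\lambda\ge\lambda_0$ and $t\ge0$,
$$F(x_\lambda+\rho)\ge cp_\lambda e^{-I_\lambda-\lambda\min\{\rho,2s_\lambda\}},\qquad F(x_\lambda-t)\le2p_\lambda e^{-I_\lambda-\lambda t}.\tag{4}$$
The second bound sums over consecutive intervals of length $\rho$, using $\lambda\rho\ge1$.

By convexity, $0\le\psi'(\lambda_0)\le\psi'(2\lambda_0)\le\psi(4\lambda_0)/(2\lambda_0)\le8\lambda_0\Gamma$. So some $\lambda_1\in[\lambda_0,2\lambda_0]$ has $s_{\lambda_1}^2\le8\Gamma$ and $I_{\lambda_1}\le y/4$. By (4),
$$F(x_{\lambda_1}+\rho)\ge cy^{-1/2}e^{-y/4-2\sqrt y}\ge e^{-y}.$$
Therefore $r-\rho<x_{\lambda_1}$.

If $r-\rho\le\operatorname{ess\,inf}X$, then $F(r-2\rho)=0$ and we are done. Otherwise $r-\rho=x_\lambda$ for some $\lambda>\lambda_1$. The first part of (4) then gives $p_\lambda e^{-I_\lambda}\le Ce^{-y+\lambda\rho}$. The second part, with $t=\rho+(z+C)/\lambda_0$, finishes the proof. ∎

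**Lemma 7.** *Let $Z_1,\dots,Z_n$ be i.i.d. in $\mathbb R\cup\{\infty\}$. Put $H(r)=\mathbb P(Z_1\le r)$ and $K(r)=\#\{i:Z_i\le r\}$. Each of the following holds with probability at least $1-\delta$:*

*(a) $K(r)\le nH(r)/\delta$ for all $r$;*

*(b) $K(r)\ge nH(r)/4$ for all $r$ with $nH(r)\ge8\log\frac2\delta$.*

*Proof.* By the quantile transform, it suffices to treat uniform variables. Part (a) is then Daniels' theorem [16]. For (b), let $nr_j=2^j\cdot8\log\frac2\delta$. Chernoff's bound gives $\mathbb P(K(r_j)<nr_j/2)\le(\delta/2)^{2^j}$ whenever $r_j\le1$. Sum over $j\ge0$ and use monotonicity of $K$. ∎

### A.2 Three sufficient conditions

It suffices to show that $\omega\le C\delta$ outside an event of probability $C\delta$, since replacing $\delta$ by $c\delta$ changes only constants. We show this under each of three conditions:

- **(I)** $G\ge C(N+L\sqrt{T/N}+L/\gamma)$.
- **(II)** $G\ge C(T+L+L/\gamma)$.
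- **(III)** $\gamma\le c_1$, $N\ge C_1(\gamma^2T+L)$, and $G\ge C(\gamma^2T+L/\gamma)$.

These cover the theorem. If $g>c_1$, use (II). If $g=\sqrt{N/T}$, use (I). In the remaining case $g=\gamma\le c_1$; use (III) if $N\ge C_1(\gamma^2T+L)$, and (I) otherwise.

Condition on the source and shift of $S$, and let $e$ be its noise. Write
$$R_i*\Delta-S=u_{i\Delta}+E_{i\Delta}-e,\qquad X_{i\Delta}=|E_{i\Delta}-e|^2.$$
Here $u_{i\Delta}$ is a difference of shifted sources, and $E_{i\Delta}\sim P$ is independent of it. For wrong $i$, the vector $u_{i\Delta}$ lies in a fixed set $\mathcal U$ of at most $2mD$ vectors, each with $|u|^2\ge G$. A sibling $i$ has an aligning shift $\Delta_i$, independent of the noise, with $u_{i\Delta_i}=0$. Hence $d_i\le X_{i\Delta_i}$ for siblings.

Given $e$, let $F$ be the distribution function of $X_{i\Delta}$. Let $K(r)$ count the siblings with $d_i\le r$. Put $q=8m\log(2/\delta)/n$, which is at most $e^{-y_0}$ by the assumption on $n$. By Lemma 7(b), with probability at least $1-\delta$,
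$$K(r)\ge\frac{nF(r)}{4m}\quad\text{whenever }F(r)\ge q.\tag{5}$$

We convert bounds on counts into bounds on votes through $e^{-\gamma d}=\int_d^\infty\gamma e^{-\gamma r}dr$. The events used for (I) and (II) do not depend on $\gamma$, so their conclusions pass to the limit $\gamma=\infty$.

**Condition (I).** At most $2nDT$ noise entries are involved. Conditioning the noise law on $E(t)^2\le2\log(4nDT/\delta)$ therefore changes probabilities by at most $\delta$. Recentering it does not change any distance. So we may assume that the noise is sub-Gaussian with parameter $C$, and that each summand of $X_{i\Delta}$ lies in $[0,B]$ with $B=C(N+\log T)$.

Outside an event of probability $2\delta$, we have $|e|^2\le C(T+L)$, and every wrong pair $(i,\Delta)$ satisfies $|\langle u_{i\Delta},E_{i\Delta}-e\rangle|\le|u_{i\Delta}|^2/4$. The second claim is a union bound, as $2nDe^{-cG}\le\delta$. Thus
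$$d_i\ge\min_\Delta X_{i\Delta}+G/2\quad\text{for all wrong }i.\tag{6}$$

Apply Lemma 6 with $y=\log(1/q)$, $z=N-y\in[1,CL]$, and $\Gamma=C(T+L)$, as (1) permits. Since $L\le N$ and $\log T\le CT^{1/3}\le C(N+\sqrt{T/N})$, we get
$$h\le C\big(N+L\sqrt{T/N}\big)\le G/4.$$
Let $r_*=\min\{r:F(r)\ge q\}$. Lemma 6 gives $\mathbb P(X_{i\Delta}<r_*-h\mid e)\le e^{-N}$. So with probability at least $1-\delta$, no $X_{i\Delta}$ lies below $r_*-h$.

Apply Lemma 7(a) to each $\Delta$ with tolerance $\delta/D$. It shows that, for all $r$, at most $nD^2F(r)/\delta$ of the $X_{i\Delta}$ are at most $r$. Combining this with (5) and (6),
$$\#\{\text{wrong }i:d_i\le r+G/4\}\le\frac{4mD^2}\delta K(r)\quad\text{for all }r,$$
where the left side is zero for $r<r_*$. Hence $\omega\le(4mD^2/\delta)e^{-\gamma G/4}\le\delta$.

**Condition (II).** We use the maximal inequality given by the Besicovitch covering theorem [17, Theorem 2.19], whose constant is at most $C^T$ [18]. It states that, for a finite measure $\nu$ on $\mathbb R^T$ and $\eta>0$,
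$$P\{x:\nu(A)>\eta P(A)\text{ for some closed ball }A\text{ centered at }x\}\le C^T\nu(\mathbb R^T)/\eta.$$

Call a wrong pair $(i,\Delta)$ an *intruder* if $z_{i\Delta}=u_{i\Delta}+E_{i\Delta}$ has norm at most $\sqrt G/2$. This forces $|E_{i\Delta}|\ge\sqrt G/2$. So the measure
$$\nu(A)=\sum_\Delta\mathbb P\big((1,\Delta)\text{ is an intruder and }z_{1\Delta}\in A\big)$$
has mass at most $De^{-cG}$. Take $\eta=C^TDe^{-cG}/\delta\le e^{-cG/2}$. With probability at least $1-\delta$, all balls centered at $e$ satisfy $\nu(A)\le\eta P(A)$.

By Lemma 7(a), applied to each $\Delta$ as before, at most $nD^2\eta F(r)/\delta$ intruders have $|z_{i\Delta}-e|^2\le r$, for all $r$. If $F(r)<q$, this bound is less than $1$, so there are none. If $F(r)\ge q$, it is at most $\delta K(r)$ by (5). Intruders therefore contribute at most $\delta$ to $\omega$.

Finally, $|e|\le\sqrt G/8$ with probability at least $1-\delta$. Then every other wrong pair has $|z_{i\Delta}-e|^2\ge9G/64$. Also $F(G/16)\ge\frac12$, so $K(G/16)\ge n/(8m)$. Hence $\omega\le\delta+8me^{-5\gamma G/64}\le2\delta$.

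**Condition (III).** Let $M_u=\mathbb E[e^{-\gamma|u+E-e|^2}\mid e]$ and $\chi(\theta)=\log\mathbb Ee^{\theta E(1)-\gamma E(1)^2}$. The noise law tilted by $e^{-\gamma E(1)^2}$ has density at most $3$ relative to the original. It is therefore sub-Gaussian about its mean $\beta$, with parameter $C$. Since the original mean is zero, $|\beta|\le3\gamma\mathbb E|E(1)|^3\le C\gamma$.

Thus $0\le\chi(\theta)-\chi(0)-\beta\theta\le C\theta^2$, and convexity gives $|\chi'(\theta)|\le C(|\theta|+\gamma)$. By Cauchy–Schwarz,
$$\begin{aligned}\log\frac{M_u}{M_0}&=-\gamma|u|^2+2\gamma\langle u,e\rangle+\sum_t\big[\chi(2\gamma(e_t-u_t))-\chi(2\gamma e_t)\big]\\&\le-\gamma|u|^2+2\gamma\langle u,e\rangle+C\gamma^2|u|\big(|u|+|e|+\sqrt T\big).\end{aligned}$$

Outside an event of probability $2\delta$, we have $|e|^2\le C(T+L)$ and $\langle u,e\rangle\le|u|^2/8$ for all $u\in\mathcal U$. For small $c_1$, condition (III) then gives $M_u\le M_0e^{-\gamma G/2}$ on $\mathcal U$. By Markov's inequality, with probability at least $1-\delta$,
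$$\sum_{\text{wrong }i}e^{-\gamma d_i}\le nDM_0e^{-\gamma G/2}/\delta.$$

Let $\xi_i=e^{-\gamma X_{i\Delta_i}}$ for siblings, and $\xi_i=0$ otherwise. Given $e$, these are i.i.d. with mean $M_0/m$. For large $C_1$, (3) bounds their second moment by $M_0^2e^{N/2}/m$. Since $n/m=e^{N-L}$, inequality (2) gives
$$\mathbb P\Big(\sum_i\xi_i\le\frac{nM_0}{2m}\ \Big|\ e\Big)\le\exp\big(-e^{N/2-L}/8\big)\le\delta.$$
Hence $\omega\le(2mD/\delta)e^{-\gamma G/2}\le\delta$. This completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

**Removing the shifts.** It suffices to treat $\Delta_{\max}=0$. Given such an instance, extend its sources $T$-periodically and add the same ramp $t\mapsto At$ to each. For large $A$, the gap is unchanged. As $A\to\infty$, with probability tending to one every $d_i$ is attained at the shift that aligns the ramps. The aligned distances and the labels have the same joint law as in the original instance. So the error probability converges to that of the original instance.

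We construct an instance with gap at least $c(\log m)/g$ when $g<1$. We construct one with gap at least $cg^2T$ when $g^2T\ge C_2$, for a large constant $C_2$. Since $T\ge\log m$ is large, at least one construction applies. When only one applies, its term dominates the other up to a constant.

### B.1 The term $(\log m)/g$

Use standard Gaussian noise. Put $G_0=\varepsilon(\log m)/g$ for a small constant $\varepsilon$, and take $m$ large enough that $G_0\ge400$. By the volume bound, a ball of radius $3\sqrt{G_0}$ contains $3^T\ge m$ points at mutual distance at least $\sqrt{G_0}$. Take $m$ of them as sources $v_1,\dots,v_m$.

We claim that the siblings have total weight at most $1/10$ with probability at least $1/2$. Granting this, label the sources independently, choosing $+1$ with probability $1/4$. The weights do not depend on the labels. The test source is positive with probability $1/4$. Independently, by Markov's inequality, the other positive sources have total weight below $2/5$ with probability at least $3/8$. So some labeling has error at least
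$$\tfrac12\cdot\tfrac12\cdot\tfrac14\cdot\tfrac38>\tfrac1{50}.$$

To prove the claim, suppose that $S=v_1+e$, and put $\lambda_j=|v_j-S|^2$. For each $j$, the inequality $|\langle v_j-v_1,e\rangle|\le10|v_j-v_1|$ fails with probability at most $0.01$. Hence, with probability at least $0.96$, we have $\lambda_1\le50T$ and the set
$$J=\{j:\lambda_1\le\lambda_j\le\lambda_1+156G_0\}$$
has at least $m/2$ elements. Fix such an $e$. Put $\rho=\sqrt{(\log n)/T}$, and fix a small constant $c_2$ before choosing $\varepsilon$.

**Case $\gamma\le c_2\rho$.** Here $g=\gamma$. A series from source $j$ has expected unnormalized vote
$$M_j=(1+2\gamma)^{-T/2}e^{-\gamma\lambda_j/(1+2\gamma)},$$
which is at least $M_1m^{-156\varepsilon}$ for $j\in J$. Let $\xi_i=e^{-\gamma d_i}/M_j$ if series $i$ comes from a source $j\in J$, and $\xi_i=0$ otherwise. Then $\mathbb E\xi_i\ge\frac12$, and (3) gives $\mathbb E\xi_i^2\le e^{C\gamma^2(T+G_0)}\le\sqrt n$.

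By Chebyshev, $\sum_i\xi_i\ge n/4$ with probability at least $0.98$. By Markov, the siblings' unnormalized votes total at most $50nM_1/m$ with probability at least $0.98$. Their weight is then at most $200m^{156\varepsilon-1}\le1/10$.

**Case $\gamma>c_2\rho$.** Here $g\ge c_2\rho$, so $\rho G_0\le(\varepsilon/c_2)\log m$ and $G_0\le\rho T$. By (1) and a union bound, with probability at least $0.98$ all siblings have $d_i\ge r_0:=\lambda_1+T-C\rho T$.

A distance from source $j$ has the noncentral $\chi^2_T$ density $f_{\lambda_j}$. Amos [19] showed that modified Bessel functions satisfy $I_k(x)/I_{k-1}(x)\ge x/(k+\sqrt{k^2+x^2})$ for real $k\ge1$ and $x>0$. Therefore
$$\begin{aligned}\partial_\lambda\log f_\lambda(r)&=-\frac12+\frac12\sqrt{\frac r\lambda}\,\frac{I_{T/2}(\sqrt{\lambda r})}{I_{T/2-1}(\sqrt{\lambda r})}\\&\ge-\frac12+\frac r{T+\sqrt{T^2+4\lambda r}}\ \ge\ -\frac{(\lambda+T-r)_+}{2T}.\end{aligned}$$
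For $j\in J$ and $r\ge r_0$, integration gives $f_{\lambda_j}(r)\ge e^{-C\rho G_0}f_{\lambda_1}(r)\ge m^{-1/2}f_{\lambda_1}(r)$.

So, given all the distances, a series with $d_i\ge r_0$ is a sibling with probability at most $2m^{-1/2}$. The weights are functions of the distances, so these siblings have expected total weight at most $2m^{-1/2}$. Markov's inequality proves the claim.

### B.2 The term $g^2T$ for small $g$

In the remaining constructions, $\lfloor m/2\rfloor$ sources equal $0$ and have label $+1$. The others equal a vector $u$ and have label $-1$. They can be made distinct at unobserved times. We condition on $Y=+1$, which has probability at least $1/3$.

Let $p=10^{-7}$ and $c_3=p^2/2$, and suppose that $C_2\le g^2T\le c_3T$. Use centered $\mathrm{Bernoulli}(p)$ noise. Let $b$ and $b_i$ in $\{0,1\}^T$ be the Bernoulli vectors of $S$ and $R_i$. Put
$$s^2=p(1-p)T,\qquad X_i=|b_i-b|^2,\qquad Z_i=\langle\mathbf 1,b-b_i\rangle.$$

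With probability at least $0.98$, we have $|\langle\mathbf 1,b\rangle-pT|\le10s$, and the number $k$ of wrong series is at least $n/3$. Condition on $b$ and on which series are wrong. Let $\operatorname{av}$ denote the plain average over wrong series, and $\operatorname{av}_\gamma$ their average with weights $\tilde w_i\propto e^{-\gamma X_i}$.

Put $h=\min\{\gamma^2s^2,\log k\}$. Then $h\asymp g^2T$ is large, and $h\le ps^2$. We claim that, with conditional probability at least $0.97$,
$$\operatorname{av}_\gamma Z\ge s\sqrt h/64.\tag{7}$$

Let $A_i=\mathbb E[X_i\mid b]-X_i$ and $B_i=\sum_{t:b(t)=1}(b_i(t)-p)$. Then
$$Z_i=(\langle\mathbf 1,b\rangle-pT)+A_i-2B_i,\qquad\operatorname{Var}A_i=s^2,\qquad\operatorname{Var}B_i\le2ps^2.$$
Any sum $W$ of independent centered variables bounded by $1$ satisfies
$$e^{\theta^2\operatorname{Var}W/4}\le\mathbb Ee^{\theta W}\le e^{\theta^2\operatorname{Var}W}\qquad(0\le\theta\le1).$$
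Let $H=\sum_i\tilde w_i\log(k\tilde w_i)\in[0,\log k]$. Jensen's inequality gives, for every $f$,
$$\operatorname{av}_\gamma f\le H+\log\operatorname{av}e^f,\tag{8}$$
with equality for $f=\gamma A$ when $\gamma<\infty$.

*Lower bound for $A$.* Take $\theta=\sqrt h/(4s)\le\gamma$. Then $\mathbb Ee^{\theta A_i}\ge e^{h/64}$ and $\mathbb Ee^{2\theta A_i}\le k^{1/4}$. By Chebyshev, $\operatorname{av}e^{\theta A}\ge e^{h/128}$ with probability at least $0.99$. Monotonicity of power means then gives
$$\operatorname{av}_\gamma A\ge\gamma^{-1}\log\operatorname{av}e^{\gamma A}\ge\theta^{-1}\log\operatorname{av}e^{\theta A}\ge s\sqrt h/32,\tag{9}$$
where the case $\gamma=\infty$ is a limit.

*Upper bound for $H$.* If $h=\log k$, then $H\le h$. Otherwise $h=\gamma^2s^2$. Applying (8) to $\gamma A$ and $2\gamma A$, and then using (9) and Markov's inequality, we get with probability at least $0.99$
$$H\le\log\operatorname{av}e^{2\gamma A}-2\log\operatorname{av}e^{\gamma A}\le4h+\log100\le5h.$$

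*Upper bound for $B$.* Take $\theta'=\sqrt{h/(ps^2)}\le1$. With probability at least $0.99$, (8) gives $\theta'\operatorname{av}_\gamma B\le5h+2h+\log100\le8h$. Thus $\operatorname{av}_\gamma B\le8s\sqrt{ph}$.

Together these give $\operatorname{av}_\gamma Z\ge s\sqrt h(\frac1{32}-16\sqrt p)-10s$, which proves (7).

Choose $u=\mu\mathbf 1$ with $\mu=cg$, where $c$ is small enough that (7) implies $\operatorname{av}_\gamma Z\ge\mu T$. A wrong series has $d_i=X_i-2\mu Z_i+\mu^2T$, so $\operatorname{av}_\gamma(d-X)<0$. By Jensen's inequality,
$$\sum_{\text{wrong }i}e^{-\gamma d_i}>\sum_{\text{wrong }i}e^{-\gamma X_i}.$$
For $\gamma=\infty$, we instead get $\min_{\text{wrong}}d_i<\min_{\text{wrong}}X_i$. Correctly labeled series have $d_i=X_i$.

Now remove the conditioning on $b$ and the training labels. These labels are i.i.d., independent of the $X_i$, and wrong with probability at least $\frac12$. So with probability at least $\frac12$, the wrong class wins or ties when the $X_i$ are used as distances. If (7) also holds, it wins strictly with the true distances. The error is at least $\frac13(\frac12-0.05)>\frac1{50}$, and the gap is $\mu^2T=c^2g^2T$.

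### B.3 The term $g^2T$ for large $g$

Now let $g^2>c_3$, so that $\gamma>\sqrt{c_3}$ and $\log n>c_3T$. We need a gap of at least $cT$.

Multiplying the sources and noise by $\varepsilon\le1$ has the same effect as replacing $\gamma$ by $\varepsilon^2\gamma$. If $\gamma$ is at most a constant $C_3$, apply Section B.2 with $\varepsilon^2\gamma=\sqrt{c_3}$. For larger $\gamma$, we use the following lemma.

**Lemma 8.** *For each $\lambda\in(0,1]$, there are $\mu,r>0$, $\alpha\in[0,4\lambda]$, and $\kappa\in(0,\lambda]$ with the following property. Let $b,b'$ be independent vectors of $T$ i.i.d. $\mathrm{Bernoulli}(\frac14)$ entries, and fix an integer $j\ne1$. With probability $1-o(1)$ over $b$, as $T\to\infty$,*
$$\mathbb P\big(|\mu\mathbf 1+b'-b|^2\le rT\mid b\big)\ge e^{-(\alpha+\kappa)T},\tag{10}$$
$$\mathbb E\big[e^{-\lambda(|j\mu\mathbf 1+b'-b|^2-rT)}\mid b\big]\le e^{-(\alpha+10\kappa)T}.\tag{11}$$

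*Proof.* For single entries, put $\Phi(x)=\mathbb E_b\log\mathbb E_{b'}e^{-\lambda(x+b'-b)^2}$. Let $Q_x$ be the joint law in which $b$ is unchanged and $b'$, given $b$, is tilted by $e^{-\lambda(x+b'-b)^2}$. Then
$$\Phi'(x)=2\lambda\big(\mathbb E_{Q_x}(b-b')-x\big),\qquad\Phi''(x)\le-2\lambda+\lambda^2\le-\lambda.$$
With $y=e^{-\lambda}$,
$$\mathbb E_{Q_0}(b-b')=\frac{3y}4\Big(\frac1{1+3y}-\frac1{3+y}\Big)>0.$$
So $\Phi$ has a unique maximizer $\mu\in(0,1)$. By concavity, we can choose $\kappa\in(0,\lambda]$ with $\Phi(j\mu)\le\Phi(\mu)-12\kappa$ for all integers $j\ne1$.

Let $\alpha\le4\lambda$ be the relative entropy of $Q_\mu$ with respect to the untilted law. Put $r_0=\mathbb E_{Q_\mu}(\mu+b'-b)^2$ and $r=r_0+\kappa/\lambda$. Then $\Phi(\mu)=-\lambda r_0-\alpha$, and (11) follows from the law of large numbers.

Under $Q_\mu^{\otimes T}$, with probability $1-o(1)$, the event in (10) holds and the log likelihood ratio is at most $(\alpha+\kappa/2)T$. So outside a set of $b$ of probability $o(1)$, this joint event has conditional probability at least $\frac12$. Changing measure gives (10). ∎

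Fix $\lambda=c_3/18$, so that $\alpha+5\kappa\le c_3/2$. We hide the Bernoulli noise inside coarser lattice noise, which lets us move the sources apart at little cost.

Let $\pi(x)\propto e^{-x^2}$ on $\eta\mathbb Z$. Poisson summation shows that $\sum_xe^{-(x-a)^2}$ is largest at $a=0$, so $\pi$ is sub-Gaussian with parameter $1/\sqrt2$. Its entropy $H(\eta)$ is continuous, tends to $\infty$ as $\eta\to0$, and tends to $0$ as $\eta\to\infty$. Fix $\eta_0$ with $H(\eta_0)=c_3/2$. Consider any $\eta\le\eta_0$ with
$$\log n\ge(H(\eta)+\alpha+5\kappa)T.\tag{12}$$

Let the noise entries be $U_t+\varepsilon(b_t-\frac14)$, with independent $U_t\sim\pi$ and $b_t\sim\mathrm{Bernoulli}(\frac14)$, where $\varepsilon<\min\{1,\eta\}$. This noise is sub-Gaussian with parameter $1$. Since $T$ is large, there is $z\in(\eta\mathbb Z_{\ge0})^T$ with $\kappa T/2\le|z|^2\le\kappa T$. Set $u=z+\varepsilon\mu\mathbf 1$. The gap is at least $\kappa T/2$.

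Let $(U,b)$ describe the test noise, and write $\pi(U)=\prod_t\pi(U_t)$. By Chebyshev, with probability $1-o(1)$ uniformly in $\eta$,
$$|\log\pi(U)+H(\eta)T|\le\kappa T,\qquad\pi(U-z)=\pi(U)e^{2\langle U,z\rangle-|z|^2}\ge\pi(U)e^{-2\kappa T}.$$
Put $n'=n\pi(U)e^{-\alpha T}\ge e^{4\kappa T}$ and $d_0=\varepsilon^2rT$.

A wrong series with noise variables $(U-z,b')$ has distance $\varepsilon^2|\mu\mathbf 1+b'-b|^2$. By (10), the number of wrong series within distance $d_0$ is binomial with mean at least $\frac12n'e^{-3\kappa T}$. So with probability $1-o(1)$,
$$\#\{\text{wrong }i:d_i\le d_0\}\ge n'e^{-4\kappa T}\ge1.\tag{13}$$

Put $\tilde\gamma=\lambda/\varepsilon^2$ and $\zeta=e^{-\tilde\gamma(\eta-\varepsilon)^2}$. For a correctly labeled series, split each coordinate according to whether its lattice noise equals $U_t$. Since $e^{-\lambda(b'_t-b_t)^2}\ge\frac13$, this gives
$$\mathbb E[e^{-\tilde\gamma d_i}\mid U,b]\le\pi(U)\,\mathbb E[e^{-\lambda|b'-b|^2}\mid b]\,\prod_t\Big(1+\frac{3\zeta}{\pi(U_t)}\Big).$$
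By dominated convergence, $\mathbb E\log(1+3\zeta/\pi(U_1))\le\kappa/100$ whenever $\varepsilon\le\varepsilon_0(\eta)$. The product is then at most $e^{\kappa T}$ with probability at least $0.99$. By (11) with $j=0$ and Markov's inequality, with probability at least $0.99-o(1)$,
$$\sum_{i:Y_i=Y}e^{-\tilde\gamma(d_i-d_0)}\le n'e^{-8\kappa T}.\tag{14}$$

Define $C_3=\lambda/\varepsilon_0(\eta_0)^2$. For finite $\gamma>C_3$, take $\eta=\eta_0$ and $\varepsilon=\sqrt{\lambda/\gamma}$. Then $\tilde\gamma=\gamma$, and (13) and (14) show that the wrong class wins.

For $\gamma=\infty$, choose $\eta\le\eta_0$ giving equality in (12), and take $\varepsilon=\varepsilon_0(\eta)$. Then $n'\le e^{6\kappa T}$, so the sum in (14) is less than $1$. Every correctly labeled series is thus farther than $d_0$, while by (13) some wrong series is not.

In both cases the error is at least $\frac13(0.99-o(1))$. This completes the proof of Theorem 2. ∎

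## C Proof of Theorem 4

Apply Lemma 8 with $\lambda=\gamma=\frac12$. Use its $\mu$, and set $\alpha_2=\alpha+5\kappa$. The gap is $G=\mu^2T$.

For part 1, fix $\delta$. In Theorem 1, $g^2T\le\alpha_1T+O(1)$ and $L/g=O(\sqrt T)$. If $\alpha_1$ is a small enough absolute constant, the error is eventually at most $\delta$.

For part 2, suppose that $S$ comes from a source $j<m$, and put $n'=ne^{-\alpha T}\ge e^{5\kappa T}$. By (10), with probability $1-o(1)$, at least $n'e^{-2\kappa T}$ series from source $j+1$ have $d_i\le rT$. By (11) and Markov's inequality, with probability $1-o(1)$, the series from all other sources satisfy
$$\sum_ie^{-\gamma(d_i-rT)}\le n'e^{-9\kappa T}.$$
Hence source $j+1$, whose label is wrong, wins the vote. If $n=\lceil e^{\alpha_2T}\rceil$, the last sum is less than $1$, so that source also supplies every nearest neighbor.

For part 3, take $\alpha_3>\max\{\alpha_2,\log4\}$. Every noise pattern has probability at least $4^{-T}$, so with probability $1-o(1)$ some sibling equals $S$ at times $1,\dots,T$. A series from another source can do so only if the test noise is constant at those times, which has probability $o(1)$. ∎

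## D Proof of Theorem 5

We may assume that $n$ is large. Since $\mathbb P(K>n)\le e^{-cn}$, we may also ignore the truncation at $n$.

Fix $\nu$. Take a sample $\mathcal A$ of $\mathrm{Poisson}(\nu)$ series $x_i=V_i+E_i$, and choose its optimal permutation $\tau$ as in the classifier. Let $W$ count the indices $i$ whose label differs from that of $\tau(i)$, with $W=|\mathcal A|$ if $|\mathcal A|\le1$. By exchangeability, the error probability given $\nu$ is at most
$$\sum_{k\ge0}\frac{e^{-\nu}\nu^k}{k!}\cdot\frac{\mathbb E[W\mid|\mathcal A|=k+1]}{k+1}=\frac{\mathbb EW}\nu.$$

Let $\Psi(\mathcal A)$ be the maximum of $\sum_i\langle E_i,E_{\tau'(i)}\rangle$ over permutations $\tau'$ without fixed points, with $\Psi(\mathcal A)=0$ if $|\mathcal A|\le1$. Put $f(\nu)=\mathbb E\Psi(\mathcal A)/\nu$ and $\Lambda=\sqrt{T\log n}+\log n$.

A fixed permutation gives mean zero, so $f\ge0$. Also $|\Psi(\mathcal A)|\le|\mathcal A|\max_{i\ne j}|\langle E_i,E_j\rangle|$. Bernstein's inequality therefore gives, for $1\le\nu\le n$,
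$$(\mathbb E\Psi(\mathcal A)^2)^{1/2}\le C\nu\Lambda,\qquad0\le f(\nu)\le C\Lambda.\tag{15}$$

Split $\mathcal A$ by source into groups $\mathcal A_v$, each of size $\mathrm{Poisson}(\nu/m)$, where $\nu/m\ge n^{1/4}$. The probability that some group is a singleton is at most $\epsilon:=ne^{-n^{1/4}}$. When there is no singleton, permuting within groups is feasible and achieves cost
$$2\sum_i|E_i|^2-2\sum_v\Psi(\mathcal A_v).$$

Let $u_i=V_i-V_{\tau(i)}$. Let $Z_i$ be the maximum of $|\langle u,E_i\rangle|/|u|$ over the nonzero differences $u$ of two sources, so that $\mathbb EZ_i^2\le C\log m$. Then
$$|x_i-x_{\tau(i)}|^2\ge|E_i-E_{\tau(i)}|^2+\tfrac12|u_i|^2-4Z_i^2-4Z_{\tau(i)}^2.$$
Because $\tau$ is a permutation, $\sum_iZ_{\tau(i)}^2=\sum_iZ_i^2$. This is the step that fails for nearest neighbors. Comparing $\tau$ with the within-group permutation gives
$$GW\le\sum_i|u_i|^2\le16\sum_iZ_i^2+4\Big(\Psi(\mathcal A)-\sum_v\Psi(\mathcal A_v)\Big).$$

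Take expectations, and use Cauchy–Schwarz and (15) on the event that there is a singleton. We obtain
$$\frac{\mathbb EW}\nu\le\frac{C\log m+4\big(f(\nu)-f(\nu/m)\big)+C\Lambda\sqrt\epsilon}{G}+2\sqrt\epsilon.$$

Finally, average over $\log\nu$. The integral of $f(\nu)-f(\nu/m)$ telescopes to a difference of two integrals over intervals of length $\log m$. By (15), its average is at most
$$\frac{C\Lambda\log m}{\log n}=C\log m\Big(1+\sqrt{\frac T{\log n}}\Big).$$
The term $\Lambda\sqrt\epsilon$ obeys the same bound, and $\sqrt\epsilon\le Ce^{-cn^{1/4}}$. This completes the proof. ∎
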